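\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the mean-field alignment transition\\ in collision-avoiding swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a swarm can soften their collisions by aligning, but must pay to steer against noise. For active Brownian particles in a stationary, spatially homogeneous mean-field model, Borra, Cencini and Celani found that the optimal compromise is described by a self-consistent Mathieu ground state, with a second-order transition at the value $h_c=2$ of a tradeoff parameter. We give a short proof of this result. One application of the Cauchy--Schwarz inequality to Fourier coefficients shows that every polarized self-consistent ground state is the global optimum, unique up to rotation. Uniqueness of the ordered branch for all $h>2$, and its absence for $h\le2$, follow at once. We also establish the critical and strong-coupling asymptotics, and show that the best sinusoidal (Vicsek) control has the same threshold and becomes optimal as $h\to\infty$.
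\end{abstract}

\section{Introduction}

Flocks, schools and groups of robots can travel at high density with few collisions. Since the work of Vicsek and collaborators \cite{vicsek}, such motion has usually been modeled by prescribing a rule of alignment. Borra, Cencini and Celani \cite{BCC} prescribed a cost for collisions and a cost for steering, and derived the rule. Their main result is that, in mean field, the optimal swarm is isotropic when a tradeoff parameter $h$ is at most $2$, and polarizes continuously above this value. The ordered state is the ground state of a quantum pendulum whose field is fixed by a self-consistency equation.

In Ref.~\cite{BCC} that equation is obtained as a stationarity condition. It is expanded near the threshold and at strong coupling, and solved graphically in between. A proof must therefore answer two global questions. Can there be further polarized solutions, far from the bifurcation? And is a given solution really the cheapest strategy?

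The first question has received attention in the theory of Kuramoto mean-field games \cite{yin,CCS}. The ergodic game leads to exactly the equation of Ref.~\cite{BCC}, and Cesaroni and Cirant \cite{CC} proved uniqueness of its ordered solution for sufficiently strong coupling. For the discounted game, Munoz \cite{munoz} proved uniqueness at every supercritical coupling by showing that the self-consistency map is strictly concave. His proof combines a formula for the second derivative, a chain of shape estimates obtained from the maximum principle, and symmetrization; he expects it to adapt to the ergodic case. For the analogous Gutzwiller functional of the Bose--Hubbard model, Farhat, Lemm, P\'erice and Petrat \cite{FLPP} obtained uniqueness by showing that the ratio of response to field decreases, using a Griffiths-type inequality on a doubled Fock space. Self-consistent Mathieu functions also describe the quantum Hamiltonian mean-field model \cite{plestid}.

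Here we answer the second question directly, and the first then needs no separate work. The Fourier coefficients of the pendulum ground state are log-concave. This property supplies positive weights for a Cauchy--Schwarz inequality which bounds the cost of every strategy from below, and which is saturated by any given polarized solution. Two such solutions must therefore coincide. No estimate on the derivatives of the self-consistency map is required, apart from its slope at the origin, and no correlation inequality is used.

We recall the model in Sec.~\ref{sec:model}. The main theorem is stated and proved in Sec.~\ref{sec:main}. We then describe the critical region (Sec.~\ref{sec:crit}) and the strong-coupling limit (Sec.~\ref{sec:strong}), noting two constants that differ from those of Ref.~\cite{BCC}. Section~\ref{sec:sin} treats the sinusoidal control, and Sec.~\ref{sec:end} discusses the scope of the argument. Standard facts on Mathieu functions and the asymptotic calculations are collected in the Appendices.

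\section{Optimal solution of the mean-field problem}

\subsection{Collision avoidance as a variational problem}\label{sec:model}

We take the homogeneous mean-field model of Ref.~\cite{BCC} as our starting point. The heading of an agent obeys
\[
d\theta=f(\theta)\,dt+\sqrt{2D}\,d\xi ,
\]
where $D>0$, $\xi$ is a Wiener process, and the control $f$ is any continuous $2\pi$-periodic function. The stationary density $\rho$ is positive and $C^1$, and carries a constant current $j=f\rho-D\rho'$. Angular integrals run over $[-\pi,\pi]$, and $\av{\cdot}$ is the average under $\rho$. The cost per agent is
\begin{equation}\label{cost}
\bar C=C_0+\tfrac12\av{f^2}-\tfrac12D^2h\,m^2,\qquad m=|\av{e^{i\theta}}| .
\end{equation}
Here $m$ is the polarization, $h=\delta g_1/D^2\ge0$ and $C_0=\delta g_0/2$, where $\delta$ is the density of agents and a collision at angle $\vartheta$ costs $g_0-g_1\cos\vartheta$.

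Call a nonnegative periodic function $\psi\in H^1$ with $\int\psi^2=1$ an \emph{amplitude}, and set
\[
m[\psi]=\Big|\int e^{i\theta}\psi^2\Big|,\qquad
J_h[\psi]=2\int\psi'^2-\frac h2\,m[\psi]^2 .
\]
Take $\psi=\sqrt\rho$. Since $f=(D\rho'+j)/\rho$ and $\int\rho'/\rho=0$, we have $\av{f^2}=4D^2\int\psi'^2+j^2\int\rho^{-1}$. This gives the familiar bound of a control cost by the Fisher information:
\begin{equation}\label{reduce}
\bar C\ge C_0+D^2J_h[\psi],\qquad\text{with equality if and only if } f=2D\psi'/\psi .
\end{equation}
Every positive $C^1$ amplitude is realized by the control $2D\psi'/\psi$. It is thus enough to minimize $J_h$, provided the minimizers turn out to be positive and $C^1$.

\subsection{The phase transition}\label{sec:main}

Let $a(s)$ be the lowest eigenvalue of the periodic operator
\[
H_s=-4\partial_\theta^2-2s\cos\theta ,
\]
let $\zeta_s$ be its smooth, positive, normalized ground state, and put $M(s)=\int\cos\theta\,\zeta_s^2$. In the variable $y=\theta/2$ the eigenvalue problem is Mathieu's equation with $q=-s$. The self-consistency equation of Ref.~\cite{BCC} is
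\begin{equation}\label{sc}
m=M(hm),\qquad m\ge0 .
\end{equation}

\begin{theorem}\label{main}
In the mean-field model \eqref{cost} the following hold.
\begin{itemize}
\item[(i)] For $0\le h\le2$, the only solution of \eqref{sc} is $m(h)=0$, and the only optimal control is $f=0$.
\item[(ii)] For $h>2$, Eq.~\eqref{sc} has exactly one positive solution $m(h)$. With $s=hm(h)$, the optimal controls are exactly the rotations of $f=2D\zeta_s'/\zeta_s$, which has stationary density $\zeta_s^2$.
\end{itemize}
The function $m(h)$ is continuous, and the optimal cost is
\begin{equation}\label{optcost}
\bar C=C_0+\tfrac12D^2\big[h\,m(h)^2+a(hm(h))\big].
\end{equation}
\end{theorem}

We work with Fourier series, $\zeta_s=(2\pi)^{-1/2}\sum_nc_ne^{in\theta}$; unrestricted sums run over $\mathbb Z$. For $s>0$,
\begin{equation}\label{rec}
s(c_{n-1}+c_{n+1})=(4n^2-a)c_n,\qquad c_n=c_{-n}>0,\qquad \sum_nc_n^2=1 .
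\end{equation}
Moreover $M(s)=\sum_nc_nc_{n+1}\in(0,1)$, and $M(s)\sim s/2$ as $s\to0$. These elementary facts are checked in Appendix~\ref{app:mathieu}. The theorem rests on one inequality.

\begin{lemma}\label{key}
Let $s>0$, $m=M(s)$ and $h=s/m$. Every amplitude $\psi$ satisfies
\[
2J_h[\psi]\ge a(s)+hm^2 ,
\]
with equality if and only if $\psi$ is a rotation of $\zeta_s$.
\end{lemma}

\begin{proof}
\emph{Log-concavity.} Put $T_n=c_n^2-c_{n-1}c_{n+1}$. By \eqref{rec},
\[
T_n-T_{n+1}=c_n(c_n+c_{n+2})-c_{n+1}(c_{n-1}+c_{n+1})=\frac{4(2n+1)}s\,c_nc_{n+1}.
\]
So $T_n$ decreases strictly to $0$ for $n\ge0$. As $T_{-n}=T_n$, all $T_n$ are positive. In other words, $c_{n+1}/c_n$ is strictly decreasing on $\mathbb Z$.

\emph{Weights.} Define
\[
u_n=\sum_{k\le n}c_k^2\Big(m-\frac{c_{k-1}}{c_k}\Big),\qquad
v_n=\sum_{k\le n}c_k^2\Big(\frac{c_{k+1}}{c_k}-m\Big).
\]
In each series the bracket decreases strictly with $k$, and the sum over all of $\mathbb Z$ is zero. The terms thus change sign once, from positive to negative, so $u_n,v_n>0$. Telescoping gives
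\[
u_n+v_n=c_nc_{n+1},\qquad u_n+v_{n-1}=mc_n^2 ,
\]
and hence, by \eqref{rec},
\[
u_{n-1}+v_n=c_n(c_{n-1}+c_{n+1})-mc_n^2=\Big(\frac{4n^2-a}s-m\Big)c_n^2 .
\]

\emph{Cauchy--Schwarz.} Let $\psi_n$ be the Fourier coefficients of $\psi$, and write $|\psi_n|=c_nx_n$. Then
\begin{align}
m[\psi]^2=\Big|\sum_n\psi_n\bar\psi_{n+1}\Big|^2
&\le\Big(\sum_n(u_n+v_n)\,x_nx_{n+1}\Big)^2\label{triangle}\\
&\le\sum_n\big(u_nx_n^2+v_nx_{n+1}^2\big)\;\sum_n\big(u_nx_{n+1}^2+v_nx_n^2\big)\label{CS}\\
&=m\,\Big(\frac{4\int\psi'^2-a}s-m\Big).\notag
\end{align}
In the last line we collected the coefficient of $x_n^2$ in each factor and used Parseval's identity. Multiplying by $h=s/m$ gives the claimed bound.

Equality in \eqref{CS} requires $x_{n+1}=\kappa x_n$ and $x_n=\kappa x_{n+1}$ for some $\kappa\ge0$ and all $n$. By normalization this means $x_n\equiv1$. Equality in \eqref{triangle} then says that all products $\psi_n\bar\psi_{n+1}$ have the same argument $\bar\theta$. Since $\psi_0>0$, the two conditions together are equivalent to $\psi_n=c_ne^{-in\bar\theta}$, that is, to $\psi=\zeta_s(\cdot-\bar\theta)$.
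\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Positive solutions of \eqref{sc} correspond, through $s=hm$, to solutions $s>0$ of $s/M(s)=h$. If $s$ and $t$ are two of them, the lemma shows that $\zeta_t$ is a rotation of $\zeta_s$. Then $M(s)=M(t)$, and so $s=t$. Thus $s/M(s)$ is continuous and injective on $(0,\infty)$. It tends to $2$ at the origin and to infinity at infinity, so it is an increasing homeomorphism onto $(2,\infty)$. This proves the assertions on Eq.~\eqref{sc} and the continuity of $m(h)$. For $h>2$, the lemma and \eqref{reduce} identify the optimal controls and their cost.

It remains to find the optimum for $h\le2$. For an amplitude $\psi$ put $p=\sum_{n\ne0}|\psi_n|^2\le\int\psi'^2$. Since $|\psi_{-n}|=|\psi_n|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{sub}
m[\psi]^2\le4\sum_{n\ge0}|\psi_n|^2\sum_{n\ge1}|\psi_n|^2=2p-p^2,
\qquad\text{so}\qquad J_h[\psi]\ge(2-h)p+\frac h2p^2 .
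\end{equation}
For $h\le2$ this is positive unless $\psi$ is constant, in which case $J_h[\psi]=0$.
\end{proof}

\subsection{The critical region}\label{sec:crit}

By Theorem~\ref{main}, $s=hm(h)\to0$ as $h\downarrow2$, so the perturbative calculation of Ref.~\cite{BCC} does describe the optimum. We repeat it for completeness. Appendix~\ref{app:mathieu} gives
\begin{equation}\label{small}
a(s)=-\frac{s^2}2+\frac{7s^4}{128}+O(s^6),\qquad
M(s)=\frac s2-\frac{7s^3}{64}+O(s^5),
\end{equation}
and $\zeta_s=(2\pi)^{-1/2}(1+\frac s2\cos\theta)+O(s^2)$ in $C^1$. Hence $h=s/M(s)=2+\frac7{16}s^2+O(s^4)$ and $hm^2+a=sM+a=-\frac7{128}s^4+O(s^6)$. Eliminating $s$, we obtain, as $h\downarrow2$,
\begin{equation}\label{crit}
m\sim\sqrt{\tfrac47(h-2)},\qquad
f=-2Dm\sin\theta+O(Dm^2),\qquad
\bar C-C_0\sim-\frac{D^2}7(h-2)^2 .
\end{equation}
The transition is of second order, with exponent $1/2$.

To define the susceptivity, add the term $-D^2\eta\av{\cos\theta}$ to the cost, with $\eta>0$. Let $m(h,\eta)$ be the optimal polarization, and $\chi(h)$ its right derivative at $\eta=0$. The following is proved in Appendix~\ref{app:chi}.\footnote{Ref.~\cite{BCC} parametrizes the shift of the pendulum field as $2\epsilon/D^2$, and its formulas are ours with $\eta=2\epsilon/D^2$. A term $-\epsilon\av{\cos\theta}$ added to \eqref{cost} corresponds to $\eta=\epsilon/D^2$. The exponents are unaffected.}

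\begin{proposition}\label{chi}
For $\eta>0$ the optimal control is unique. For $h\ne2$, the function $m(h)$ is analytic and $0<\chi(h)<\infty$. Furthermore,
\[
\chi=\frac1{2-h}\quad(h<2),\qquad
\chi\sim\frac1{2(h-2)}\quad(h\downarrow2),\qquad
\chi\sim\frac1{4h^{3/2}}\quad(h\to\infty).
\]
At $h=2$, as $\eta\downarrow0$, we have $m\sim(4\eta/7)^{1/3}$ and $\partial_\eta m\sim m/(3\eta)$.
\end{proposition}

\subsection{The strong-coupling limit}\label{sec:strong}

For large $h$, every sufficiently good strategy has the same asymptotics. The following statement, proved in Appendix~\ref{app:large} by completing a square, applies both to the optimum and to the best sinusoidal control.

\begin{proposition}\label{large}
For each large $h$, let $\psi$ be a positive, even, $C^1$ amplitude with $m=\int\cos\theta\,\psi^2\ge0$, and let $f=2D\psi'/\psi$. Suppose that $J_h[\psi]$ is at most the value of $J_h$ for the density proportional to $e^{\sqrt h\cos\theta}$. Then, as $h\to\infty$,
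\begin{equation}\label{largeeq}
1-m\sim\frac1{2\sqrt h},\qquad J_h[\psi]=-\frac h2+\sqrt h-\frac14+o(1).
\end{equation}
The density of $x=h^{1/4}\theta$ converges locally uniformly to the standard Gaussian density, and $\av{\sin^2\theta}\sim\av{\theta^2}\sim h^{-1/2}$. The control is asymptotically linear, in the sense that
\[
\av{(f+D\sqrt h\,\theta)^2}=O(D^2),\qquad\text{whereas}\quad\av{f^2}\sim D^2\sqrt h .
\]
\end{proposition}

The coefficient of $\sqrt h$ in the cost is printed as $3/4$ in Ref.~\cite{BCC}. The value $1$ also results from inserting the classical expansion \eqref{classical} into \eqref{optcost}.

\section{Sinusoidal versus optimal control}\label{sec:sin}

\subsection{The best sinusoidal control}

The mean-field Vicsek rule is $f=-DK\sin\theta$ with $K\ge0$. Its stationary density is the von Mises density, proportional to $e^{K\cos\theta}$. (The closeness of von Mises and Mathieu states is also known from angular uncertainty relations \cite{hradil}.) Expanding the exponential gives the polarization $m_V(K)=K/2-K^3/16+O(K^5)$, and integration by parts gives $K\av{\sin^2\theta}=m_V$. The cost $\bar C_V$ therefore satisfies
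\begin{equation}\label{sincost}
\frac{\bar C_V-C_0}{D^2}=\frac{m_V}2\,(K-hm_V)=\frac{2-h}8K^2+\frac{h-1}{32}K^4+O(K^6).
\end{equation}
This function vanishes at $K=0$ and is positive for $K>h$, so it attains its minimum. Let $K_\star$ be any minimizer; from now on $m_V$ and $\bar C_V$ are evaluated there.

For $h\le2$, Theorem~\ref{main} gives $K_\star=0$. For $h>2$ the minimum is negative, so $0<K_\star<hm_V$. The threshold is thus the same as for the optimal control. Negativity of the minimum also forces $m_V^2\le2p\le2(h-2)$ in \eqref{sub}, so $K_\star\to0$ as $h\downarrow2$. We may then set the derivative of the power series \eqref{sincost} to zero, and find
\begin{equation}\label{sincrit}
K_\star\sim\sqrt{2(h-2)},\qquad m_V\sim\sqrt{\tfrac12(h-2)},\qquad
\bar C_V-C_0\sim-\frac{D^2}8(h-2)^2 .
\end{equation}
For $h\to\infty$, Proposition~\ref{large} applies because $K=\sqrt h$ is a competitor. In particular, $K_\star=m_V/\av{\sin^2\theta}\sim\sqrt h$.

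\subsection{Comparison of the costs}

Let $\Delta\bar C=\bar C-\bar C_V\le0$ be the difference between the optimal cost and the best sinusoidal one. It vanishes for $h\le2$. Equations \eqref{crit}, \eqref{largeeq} and \eqref{sincrit} give
\[
\frac{\Delta\bar C}{D^2}\sim-\frac{(h-2)^2}{56}\quad(h\downarrow2),\qquad
\frac{\Delta\bar C}{D^2}\to0\quad(h\to\infty).
\]
The relative difference $\Delta\bar C/|\bar C|$ depends on $C_0$. As $h\downarrow2$ it tends to $-1/8$ for pure alignment ($g_0=0$, so $C_0=0$), and to $0$ for pure collision costs ($g_0=g_1$, so $C_0=D^2h/2$). In both cases it tends to $0$ as $h\to\infty$.

\section{Discussion}\label{sec:end}

The obstacle to a direct proof of the transition is the term $-hm^2/2$, which makes the cost nonconvex in the density. Lemma~\ref{key} removes it by bounding $m[\psi]^2$ by a product of two expressions, each linear in the $|\psi_n|^2$. The weights make the first factor a multiple of the normalization and the second an affine function of the control cost. Optimality, uniqueness and the value of the cost then come from the same inequality.

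Two ingredients are classical. Telescoping a three-term recurrence is a standard route to Tur\'an inequalities (see, e.g., \cite{bustoz}), and dividing a trial vector by a positive solution is the idea behind the ground-state substitution and the Schur test. The step we add is the splitting $c_nc_{n+1}=u_n+v_n$, which makes this idea work for the nonlinear functional.

Like Ref.~\cite{BCC}, we have assumed the homogeneous mean-field description and have not derived it from the $N$-agent problem. The numerical values reported there for intermediate $h$ are not part of our statements. We also do not prove concavity of $M$, which Theorem~\ref{main} does not need, or treat the discounted game of Ref.~\cite{munoz}, for which the linear recurrence \eqref{rec} is unavailable.

\appendix
\section*{Appendices}

\section{The Mathieu ground state}\label{app:mathieu}

We use two textbook facts. The lowest periodic eigenvalue of a Schr\"odinger operator with smooth real potential is simple and has a smooth positive eigenfunction. A simple isolated eigenvalue and its normalized eigenfunction depend analytically on the coefficient of a bounded perturbation \cite[Ch.~VII]{kato}; here the dependence is analytic in $H^2$, hence in $C^1$. Simplicity makes $\zeta_s$ even in $\theta$, and the shift $\theta\mapsto\theta+\pi$ shows that $a$ is even in $s$. Differentiating the eigenvalue equation gives
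\begin{equation}\label{HF}
a'=-2M,\qquad (H_s-a)\,\partial_s\zeta_s=2(\cos\theta-M)\zeta_s .
\end{equation}

The recurrence in \eqref{rec} is the eigenvalue equation in Fourier variables. The associated quadratic form is $\sum4n^2|c_n|^2-2s\operatorname{Re}\sum c_n\bar c_{n+1}$. For $s>0$ it does not increase when each $c_n$ is replaced by $|c_n|$. Simplicity and $c_0>0$ then give $c_n\ge0$. If one coefficient vanished, the recurrence would make its neighbors vanish, and so all of them. Hence $c_n>0$, and $c_{-n}=c_n$ because $\zeta_s$ is even.

As $s\to0$, analyticity gives $a=O(s^2)$, $c_0=1+O(s^2)$, and $c_n=O(s)$ for $n\ne0$. The recurrence improves this to $c_n=O(s^2)$ for $|n|\ge2$, and then to $c_3=O(s^3)$. Its cases $n=1,2$ now yield $c_1/c_0=s/4+O(s^3)$ and $c_2/c_0=s^2/64+O(s^4)$. This proves the expansion of $\zeta_s$ used in Sec.~\ref{sec:crit}. The cases $n=0,1$ give
\[
a=-2s\,\frac{c_1}{c_0}=-\frac{2s^2(1+c_2/c_0)}{4-a}.
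\]
The first equality shows that $a=-s^2/2+O(s^4)$. Inserting this in the second, and using $M=-a'/2$, proves \eqref{small}.

One further classical result is used, only for the large-$h$ susceptivity. The eigenvalues of $H_s$ on even functions are the Mathieu characteristic values $a_{2n}(s)$, $n\ge0$. For fixed $n$ they obey \cite[Eq.~28.8.1]{DLMF}
\begin{equation}\label{classical}
a_{2n}(s)=-2s+2(4n+1)\sqrt s+O(1)\qquad(s\to\infty).
\end{equation}

\section{Proof of the large-$h$ asymptotics}\label{app:large}

We prove Proposition~\ref{large}. Put $\rho=\psi^2$ and $w=-\rho'/\rho=-f/D$. Then $2J_h=\av{w^2}-hm^2$, and integration by parts gives $\av{w\sin\theta}=m$. Expanding the squares, we find
\begin{equation}\label{square}
2J_h=-h+2\sqrt h\,m+R,\qquad
R=\av{(w-\sqrt h\sin\theta)^2}+h\av{(\cos\theta-m)^2}.
\end{equation}
We also use the bounds $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ and $|\theta-\sin\theta|\le\theta^2$ on $[-\pi,\pi]$, and the harmonic-oscillator variable $x=h^{1/4}\theta$, as in \cite{CC}.

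For the comparison density, $w=\sqrt h\sin\theta$ and the first term of $R$ vanishes. By dominated convergence, the mean and variance of $\sqrt h(1-\cos\theta)$ tend to those of $x^2/2$ under the standard Gaussian law, which both equal $1/2$. Inserting this in \eqref{square}, we see that the hypothesis of the proposition implies
\begin{equation}\label{upper}
2J_h[\psi]\le-h+2\sqrt h-\tfrac12+o(1).
\end{equation}

Now consider $\psi$ itself. Since $2J_h\ge-hm^2$, the bound \eqref{upper} gives $1-m=O(h^{-1/2})$, and then \eqref{square} gives $R=O(1)$. It follows that $\av{(1-\cos\theta)^2}=O(1/h)$, so
\[
\av{x^4}=O(1),\qquad \av{(w-\sqrt h\,\theta)^2}=O(1).
\]
For the rescaled amplitude $\varphi_h(x)=h^{-1/8}\psi(h^{-1/4}x)$, defined on $|x|\le\pi h^{1/4}$, the second bound reads $\int(2\varphi_h'+x\varphi_h)^2dx=O(h^{-1/2})$. Thus $(e^{x^2/4}\varphi_h)'\to0$ in $L^2$ on bounded intervals, and $\varphi_h-\varphi_h(0)e^{-x^2/4}\to0$ locally uniformly.

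The bound on $\av{x^4}$ prevents mass or second moment from escaping to infinity. Normalization therefore forces $\varphi_h(0)\to(2\pi)^{-1/4}$, which is the Gaussian limit. It also follows that $\sqrt h\av{\theta^2}\to1$, $\sqrt h\av{\sin^2\theta}\to1$ and $\sqrt h(1-m)\to1/2$, and hence that $\av{w^2}\sim\sqrt h$. Finally, Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{h\to\infty}h\av{(\cos\theta-m)^2}\ge\int_{\mathbb R}\frac{(1-x^2)^2}4\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx=\frac12 .
\end{equation}
Together with \eqref{square}, this gives the lower bound matching \eqref{upper}.\qed

\section{Proof of the susceptivity formulas}\label{app:chi}

We prove Proposition~\ref{chi}. For $\eta>0$, the intermediate value theorem provides $s>0$ with $s=hM(s)+\eta$. Put $m=M(s)$, so that $s/m=h+\eta/m$. For any amplitude $\psi$, with $z=\int e^{i\theta}\psi^2$,
\[
J_h[\psi]-\eta\operatorname{Re}z=J_{s/m}[\psi]+\frac\eta{2m}\big(|z-m|^2-m^2\big).
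\]
By Lemma~\ref{key}, the unique minimizer is $\zeta_s$, so $m(h,\eta)=M(s)$. Since $s/M(s)>h$, we have $s>s_0:=hm(h)$. As $\eta\downarrow0$, $s$ stays bounded and its limit points solve $s=hM(s)$, so $s\to s_0$. Consequently
\begin{equation}\label{chiformula}
\chi(h)=\frac{M'(s_0)}{1-hM'(s_0)}
\end{equation}
whenever the denominator is nonzero. We examine the regimes in turn.

\begin{itemize}
\item $h<2$. Here $s_0=0$ and $M'(0)=1/2$, so $\chi=1/(2-h)$.

\item $h=2$. By \eqref{small}, $\eta=s-2M(s)\sim7s^3/32$ and $m\sim s/2$, so $\eta\sim7m^3/4$. Also $\partial_\eta m=M'/(1-2M')\sim16/(21s^2)\sim m/(3\eta)$.

\item $h>2$. Let $G(t)=J_h[\zeta_t]=\frac12[a(t)+2tM(t)-hM(t)^2]$. By \eqref{HF}, $G'(t)=M'(t)(t-hM(t))$, so $G''(s_0)=M'(s_0)(1-hM'(s_0))$. Apply the proof of Lemma~\ref{key} at $s_0$ to $\psi=\zeta_t$. Keeping one term of Lagrange's identity for the deficit in \eqref{CS} gives
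\[
G(t)-G(s_0)\ge\tfrac h2\,u_0v_0\,(x_0^2-x_1^2)^2 .
\]
Here $x_0\to1$ as $t\to s_0$, and $x_1/x_0=r(t)/r(s_0)$ with $r(t)=-a(t)/(2t)$. Since $r'(t)=(a+2tM)/(2t^2)=2t^{-2}\int\zeta_t'^2>0$, we get $G''(s_0)>0$. Hence $0<hM'(s_0)<1$. So $\chi$ is positive and finite, and $m(h)$ is analytic by the implicit function theorem.

\item $h\downarrow2$. From \eqref{small} and $s_0^2\sim16(h-2)/7$ we find $1-hM'(s_0)\sim h-2$, while $M'(s_0)\to1/2$.

\item $h\to\infty$. Let $A=H_{s_0}-a(s_0)$, restricted to even functions orthogonal to $\zeta_{s_0}$, and let $g=(\cos\theta-m(h))\zeta_{s_0}$. By \eqref{HF}, $M'(s_0)=4(g,A^{-1}g)$. By \eqref{classical} and $s_0\sim h$, the lowest eigenvalue of $A$ is $\gamma\sim8\sqrt h$. The Cauchy--Schwarz inequality and the spectral theorem give
\[
\frac{\|g\|^4}{(g,Ag)}\le(g,A^{-1}g)\le\frac{(g,Ag)}{\gamma^2}.
\]
Integration by parts yields $(g,Ag)=4\av{\sin^2\theta}\sim4h^{-1/2}$, and \eqref{fatou} yields $\|g\|^2\ge(1+o(1))/(2h)$. Hence $(g,A^{-1}g)\sim h^{-3/2}/16$. Thus $hM'(s_0)\to0$, and \eqref{chiformula} gives $\chi\sim M'(s_0)\sim h^{-3/2}/4$.\qed
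\end{itemize}

\end{document}
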